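\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for Implicit Backpropagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An implicit gradient step depends on its own endpoint, which makes it awkward to analyze. In this paper we give a short proof of Fagan and Iyengar's theorem that Implicit Backpropagation with restarts drives the weighted average of the expected squared gradient norms to zero. The key observation is that lowering the learning rate \emph{never lengthens} an implicit step. The whole run therefore takes place in one fixed ball, where the mean value theorem and a single constant finish the argument. The proof does not use the original restriction on the size of the first learning rate, and it extends to networks that are only continuously differentiable.
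\end{abstract}

\section{Introduction}
Implicit Stochastic Gradient Descent (ISGD) evaluates the gradient at the end of a step instead of at the beginning. Its exact update is too expensive for neural networks, so Fagan and Iyengar~\cite{FI} introduced a layer-wise approximation, \emph{Implicit Backpropagation} (IB). Their convergence theorem \cite[Theorem~1, Appendix~C]{FI} states that IB, reset to the origin whenever it leaves a certain ball, approaches stationarity in a weighted mean square sense.

The obstacle to proving this is a circularity. To compare an IB step with an ordinary backpropagation step one needs to know that it is short, and the natural way to show that it is short is to make that comparison. The proof in~\cite{FI} derives an inequality with the step length on both sides and solves it under a smallness condition on the learning rate. In all it uses five lemmas, the quadratic upper bound for smooth functions, and four constants that vary with the learning rate.

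In this paper we avoid the circularity by using the fact that the IB step solves a minimization problem. Comparing the minimizers for two learning rates shows, with no smoothness or convexity, that the smaller rate gives a step that is no longer. Every step is thus confined to the ball associated with the first learning rate. On that ball all the relevant gradients are bounded and Lipschitz, and the decrease in the loss is exactly the learning rate times an inner product of two of them. This proves the full theorem, and the method can be found in its entirety in equations~\eqref{eq:compare} and~\eqref{eq:key}.

Section~\ref{sec:method} recalls IB and discusses earlier analyses. Section~\ref{sec:convergence} contains the theorem and its proof, and Section~\ref{sec:activations} applies the same argument without Lipschitz assumptions. Section~\ref{sec:conclusion} concludes.

\section{IB and related methods}\label{sec:method}
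\subsection{IB method}
Let $f_\theta=f^{(d)}_{\theta_d}\circ\dots\circ f^{(1)}_{\theta_1}$ be a network with parameters $\theta=(\theta_1,\dots,\theta_d)$, and let $\ell_i(\theta)=\phi_i(f_\theta(x_i))$ be its loss on the $i^{th}$ datapoint. The objective is
\begin{equation*}
\ell(\theta)=\frac1N\sum_{i=1}^N\ell_i(\theta)+\frac{\mu}{2}\|\theta\|^2,
\end{equation*}
where $\mu>0$ and $\|\cdot\|$ is the Euclidean norm.

Backpropagation at $\theta$ on datapoint $i$ computes the input $z^{ki}$ to layer $k$ and the gradient $b^{ki}$ of the loss with respect to that layer's output. IB keeps layer $k$ exact and linearizes everything above it:
\begin{equation*}
\tilde\ell_k(u_k;i,\theta)=\ell_i(\theta)+\big\langle b^{ki},\,f^{(k)}_{u_k}(z^{ki})-f^{(k)}_{\theta_k}(z^{ki})\big\rangle .
\end{equation*}
The $d$ layer updates in \cite[Eq.~(4)]{FI} involve disjoint variables, so together they form one problem,
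\begin{equation}\label{eq:update}
\theta^+\in\argmin_u\big\{2\eta\, m_{i,\theta}(u)+\|u-\theta\|^2\big\},
\qquad
m_{i,\theta}(u)=\sum_{k=1}^d\tilde\ell_k(u_k;i,\theta)+\frac{\mu}{2}\|u\|^2 .
\end{equation}
We call $\theta^+$ the \emph{IB point} for the learning rate $\eta>0$, and $g_i(\theta;\eta)=(\theta-\theta^+)/\eta$ the \emph{IB gradient}. As in~\cite{FI}, the method is taken to be well defined: the derivatives used in backpropagation exist, and so does the minimizer, with ties broken by any fixed rule. The chain rule and the optimality condition for~\eqref{eq:update} give the gradient of the model at the two ends of the step:
\begin{align}
\nabla m_{i,\theta}(\theta)&=\nabla\ell_i(\theta)+\mu\theta,\label{eq:start}\\
\nabla m_{i,\theta}(\theta^+)&=g_i(\theta;\eta).\label{eq:end}
\end{align}

\subsection{Related methods}
The closest work is the original proof~\cite{FI}, and we know of no later proof of this theorem. We take from it the identities~\eqref{eq:start} and~\eqref{eq:end}, the observation that restarting cannot raise the loss, and the use of Lipschitz continuity to bound a gradient on a ball. The telescoping sum that ends both proofs is the standard one for nonconvex SGD; see Bottou, Curtis and Nocedal \cite[Theorem~4.10]{BCN}.

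IB can also be viewed as a gradient method with errors, as studied by Bertsekas and Tsitsiklis~\cite{BT} and by Ajalloeian and Stich~\cite{AS}. Such results assume bounds on the bias and the noise, and for IB those bounds are the part that needs proof. Model-based updates of the form~\eqref{eq:update} were analyzed by Duchi and Ruan~\cite{DR} through differential inclusions, and by Davis and Drusvyatskiy~\cite{DD} through the Moreau envelope. These longer arguments handle nonsmooth losses and assume convex or weakly convex models. Frerix et al.~\cite{FMMC} analyze a different implicit form of backpropagation by writing its step as a preconditioned gradient.

Both of our tools are classical. The monotonicity of a proximal step's length is familiar from the theory of minimizing movements \cite[Sec.~3.1]{AGS}, and the mean value theorem is the textbook way to treat gradient methods without a quadratic upper bound \cite[Sec.~1.2]{B}. Our contribution is to combine them into a shorter proof for IB. None of the works cited here is needed to check that proof.

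\section{Convergence theorem}\label{sec:convergence}
We begin with the notation and hypotheses of~\cite{FI}, then state the theorem and prove it with the help of one lemma.

\paragraph{Notation.} Put $r=\sqrt{2\ell(0)/\mu}$ and
\begin{equation*}
C=\{\theta:\|\theta\|\le r\},\qquad
G(\eta)=\max_{i,\;\theta\in C}\|g_i(\theta;\eta)\|,\qquad
\bar C(\eta)=\{\theta:\|\theta\|\le r+\eta G(\eta)\}.
\end{equation*}
Let $R(u)=u$ for $u\in C$ and $R(u)=0$ otherwise. From a given initial point $\theta^{(1)}$, \emph{restarting IB} is the iteration
\begin{equation*}
\theta^{(t+1)}=R\big(\theta^{(t)}-\eta_t\,g_{i_t}(\theta^{(t)};\eta_t)\big),
\end{equation*}
where the indices $i_t$ are independent and uniform on $\{1,\dots,N\}$.

\begin{assum}\label{ass:main}
There are finite positive constants $L(\eta)$ and $\tilde L(\eta)$, monotone in $\eta$, for which the following hold.
\begin{enumerate}[(a)]
\item Every $\ell_i$ is non-negative.
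\item $\|\nabla\ell(u)-\nabla\ell(v)\|\le L(\eta)\|u-v\|$ for all $u,v\in\bar C(\eta)$.
\item $\|\nabla\tilde\ell_k(u_k;i,\theta)-\nabla\tilde\ell_k(v_k;i,\theta)\|\le\tilde L(\eta)\|u_k-v_k\|$ for all $k$ and $i$, all $\theta\in C$ and all $u,v\in\bar C(\eta)$.
\item The learning rates are positive and non-increasing, $\eta_1\tilde L(\eta_1)<1$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.
\end{enumerate}
\end{assum}

This is Assumption~1 of~\cite{FI}, and we need only part of it. We use neither the condition $\eta_1\tilde L(\eta_1)<1$ nor the monotonicity of $L$ and $\tilde L$. Parts (b) and (c) are needed only on the single ball
\begin{equation*}
K=\bar C(\eta_1).
\end{equation*}
The maximum that defines its radius is taken from~\cite{FI}, and a finite supremum would serve equally well. Appendix~\ref{app:max} shows that the theorem would be false if an infinite value were allowed.

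\begin{theorem}[Fagan and Iyengar]\label{thm:main}
If Assumption~\ref{ass:main} holds, then the iterates of restarting IB satisfy $\sum_{t=1}^\infty\eta_t\E[\|\nabla\ell(\theta^{(t)})\|^2]<\infty$, and hence
\begin{equation}\label{eq:limit}
\lim_{T\to\infty}\frac{\sum_{t=1}^T\eta_t\E[\|\nabla\ell(\theta^{(t)})\|^2]}{\sum_{t=1}^T\eta_t}=0 .
\end{equation}
\end{theorem}

\begin{lemma}\label{lm:ball}
If $\theta\in C$ and $0<\eta\le\eta_1$, then the IB point for any datapoint $i$ lies in $K$.
\end{lemma}

\begin{proof}
Let $u$ and $v$ be the IB points for $\eta$ and $\eta_1$, and put $\Delta=\|u-\theta\|^2-\|v-\theta\|^2$. Using each point as a competitor in the other's problem~\eqref{eq:update} gives
\begin{equation}\label{eq:compare}
\frac{\Delta}{2\eta}\;\le\; m_{i,\theta}(v)-m_{i,\theta}(u)\;\le\;\frac{\Delta}{2\eta_1}.
\end{equation}
If $\eta<\eta_1$ this forces $\Delta\le0$, and if $\eta=\eta_1$ then $u=v$. In either case $\|u\|\le\|\theta\|+\|v-\theta\|\le r+\eta_1G(\eta_1)$.
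\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $K$, the map $\nabla\ell$ is $L(\eta_1)$-Lipschitz by (b). Squaring (c) and summing over the layers shows that each $\nabla m_{i,\theta}$ with $\theta\in C$ is $(\tilde L(\eta_1)+\mu)$-Lipschitz on $K$. By~\eqref{eq:end} it has norm at most $G(\eta_1)$ at one point of $K$, namely the IB point for $\eta_1$. Since $K$ is bounded, a single constant $M$ bounds both the norms and the Lipschitz constants of all these maps on $K$.

Fix $\theta\in C$, a datapoint $i$ and $0<\eta\le\eta_1$, and let $u$ be the IB point. Then $u\in K$ by Lemma~\ref{lm:ball} and $\theta-u=\eta\nabla m_{i,\theta}(u)$ by~\eqref{eq:end}, so $\|u-\theta\|\le M\eta$. The mean value theorem gives a point $w$ on the segment $[\theta,u]\subset K$ with
\begin{equation}\label{eq:key}
\ell(\theta)-\ell(u)
=\eta\,\big\langle\nabla\ell(w),\nabla m_{i,\theta}(u)\big\rangle
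\ge\eta\,\big\langle\nabla\ell(\theta),\nabla m_{i,\theta}(\theta)\big\rangle-2M^3\eta^2 .
\end{equation}
The inequality holds because each factor of the inner product has norm at most $M$, and changes by at most $M^2\eta$ when its argument is moved to $\theta$.

The left side of~\eqref{eq:key} does not decrease when $u$ is replaced by $R(u)$, since $u\notin C$ and (a) imply $\ell(u)\ge\frac{\mu}{2}\|u\|^2>\ell(0)$. By~\eqref{eq:start}, the average of $\nabla m_{i,\theta}(\theta)$ over $i$ is $\nabla\ell(\theta)$. For $t\ge2$ the iterate $\theta^{(t)}$ lies in $C$ and is independent of $i_t$, so
\begin{equation*}
\eta_t\E[\|\nabla\ell(\theta^{(t)})\|^2]\le\E[\ell(\theta^{(t)})]-\E[\ell(\theta^{(t+1)})]+2M^3\eta_t^2 .
\end{equation*}
Summing and using $\ell\ge0$,
\begin{equation}\label{eq:sum}
\sum_{t=2}^T\eta_t\E[\|\nabla\ell(\theta^{(t)})\|^2]\le\max_C\ell+2M^3\sum_{t=2}^T\eta_t^2 .
\end{equation}
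By (d) the right side stays bounded as $T\to\infty$, while $\sum_{t=1}^T\eta_t\to\infty$. The omitted term $t=1$ is finite, and both claims follow.
\end{proof}

\paragraph{Comparison with the original proof.} The constrained minimization in \cite[Lemma~3]{FI}, the self-referential estimate of the IB gradient in \cite[Lemmas~4 and~5]{FI} and the quadratic upper bound are no longer needed. The four functions $L(\eta)$, $\tilde L(\eta)$, $B_\ell(\eta)$ and $B_g(\eta)$ tracked there are replaced by $M$. The denominator $1-\eta\tilde L(\eta)$ never appears, which is why the first learning rate is unrestricted. Our route also bypasses two small gaps in~\cite{FI}. Its Lemma~4 omits the ridge term from the IB gradient, and its Lemma~5 applies to $\nabla\ell_i$ a bound that was proved only for $\nabla\ell$.

\section{Convergence for various activation functions}\label{sec:activations}
The equality in~\eqref{eq:key} requires no Lipschitz constant, and the limit~\eqref{eq:limit} requires only an error of $o(\eta)$ per step. For the fully connected layers treated in~\cite{FI}, the same proof therefore works under hypotheses that can be read off from the architecture. They cover the arctan, smoothstep, tanh and softplus.

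\begin{theorem}\label{thm:c1}
Suppose that layer $k$ is $z\mapsto\sigma_k(W_kz+B_k)$, where $\theta_k=(W_k,B_k)$ and the element-wise activation $\sigma_k$ is continuously differentiable with at most linear growth. Suppose that each $\phi_i$ is non-negative and continuously differentiable. Then restarting IB is well defined, and it satisfies~\eqref{eq:limit} for any positive learning rates with $\eta_t\to0$ and $\sum_t\eta_t=\infty$.
\end{theorem}

\begin{proof}
The vectors $z^{ki}$ and $b^{ki}$ are continuous in $\theta$, and so are bounded on $C$. Linear growth then gives a constant $A$ such that
\begin{equation*}
m_{i,\theta}(\theta)\le A
\qquad\text{and}\qquad
m_{i,\theta}(u)\ge\frac{\mu}{2}\|u\|^2-A(1+\|u\|)
\end{equation*}
for all $i$, all $u$ and all $\theta\in C\cup\{\theta^{(1)}\}$. Hence~\eqref{eq:update} has a minimizer $u$. It satisfies $m_{i,\theta}(u)\le m_{i,\theta}(\theta)$, so it lies in a closed ball $K'\supset C$ that does not depend on $i$, $\theta$ or $\eta$.

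By compactness, $\nabla\ell$ is bounded and uniformly continuous on $K'$, as is $(\theta,u)\mapsto\nabla m_{i,\theta}(u)$ on $C\times K'$. Thus $\|u-\theta\|=O(\eta)$ uniformly in $i$ and $\theta\in C$. It follows that~\eqref{eq:key} holds with $2M^3\eta^2$ replaced by $\eta\,\varepsilon(\eta)$, where $\varepsilon$ is a bounded function of $\eta$ alone that tends to $0$ as $\eta\to0$. The right side of~\eqref{eq:sum} becomes $\max_C\ell+\sum_{t=2}^T\eta_t\varepsilon(\eta_t)$. This is $o(\sum_{t=1}^T\eta_t)$, because $\varepsilon(\eta_t)\to0$ and $\sum_t\eta_t=\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have proved the convergence theorem for restarting IB from a comparison of two minimizers and one application of the mean value theorem. The proof shows that the initial learning rate need not be small, in keeping with the purpose for which IB was designed. Like the original theorem, our results require $\mu>0$ and differentiability. They do not cover the relu or hardtanh, for which a nonsmooth notion of stationarity would be needed.

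\appendix

\section{The maximum in the definition of the extended ball}\label{app:max}
This appendix is not used in the proofs above. In~\cite{FI} the quantity $G(\eta)$ is a maximum, and hence a real number. One might try to widen the hypotheses by reading it as a supremum in $[0,\infty]$, with $\bar C(\eta)$ the whole space when the supremum is infinite. We check that nothing can be gained this way.

\paragraph{Bounded sample gradients.} Suppose that $\|\nabla\ell_i(\theta)+\mu\theta\|\le H$ for all $i$ and all $\theta\in C$. Such a bound holds for every continuously differentiable network and loss, and the proof in~\cite{FI} relies on one. For $g=g_i(\theta;\eta_1)$, equations~\eqref{eq:start} and~\eqref{eq:end} together with (c) give
\begin{equation*}
\|(1+\eta_1\mu)g-\nabla\ell_i(\theta)-\mu\theta\|\le\eta_1\tilde L(\eta_1)\|g\| .
\end{equation*}
This is the estimate of \cite[Lemma~4]{FI} with the ridge term restored. By (d) the right side is at most $\|g\|$, so $G(\eta_1)\le H/(\eta_1\mu)$. The supremum is therefore finite, and Theorem~\ref{thm:main} already applies.

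\paragraph{Unbounded sample gradients.} Without such a bound the widened statement is false. Take one scalar parameter, one layer $f_\theta(x)=\theta$, $\mu=1$, $\eta_t=1/t$, and two datapoints with the non-negative differentiable losses
\begin{equation*}
\ell_\pm(\theta)=\tfrac12(\theta-1)^2+\theta^2\big(1\pm\sin(2\pi/\theta^3)\big),\qquad \ell_\pm(0)=\tfrac12 .
\end{equation*}
Then $\ell'(\theta)=4\theta-1$, $C=[-1,1]$ and $\tilde\ell_1$ is affine. So (a)--(d) hold on the whole line with $L=4$ and $\tilde L=\frac12$. The IB point is $(\theta-\eta\ell_\pm'(\theta))/(1+\eta)$, and for positive integers $t$,
\begin{equation*}
\ell_\pm'(0)=-1,\qquad \ell_\pm'(1/t)=3/t-1\mp6\pi t^2 .
\end{equation*}
If $\theta^{(t)}=0$, then $\theta^{(t+1)}=1/(t+1)$. If $\theta^{(t)}=1/t$, then the IB point $(2-3/t\pm6\pi t^2)/(t+1)$ lies outside $C$, so $\theta^{(t+1)}=0$. Starting from $\theta^{(1)}=0$, the iterates thus tend to $0$, where $\ell'=-1$, and the ratio in~\eqref{eq:limit} tends to $1$.

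\end{document}
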